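# Spectral Differential Network Analysis Without Common Coordinates: A Sharp Threshold for Generic Identifiability, and Convex Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential network analysis compares the inverse spectral densities of two time series entry by entry, so it presupposes that each channel measures the same thing in both recordings. We study the problem when each recording is a different, unknown, invertible linear mixture of $p$ sources, without additive sensor noise. The source networks are dense and differ only in the connections among $r$ unknown sources.

For generic weights and any nonsingular pattern of change, $K\ge2$ frequencies identify the alignment of the recordings and their differential network if $r\le\rho_K(p-4\sqrt p-10)$, where $\rho_K$ is the positive root of $(K-1)(1-\rho^2)=\rho$. They do not if $r>\rho_Kp$ and all entries among the $r$ sources change. For two frequencies the critical fraction is $(\sqrt5-1)/2$.

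We also give a convex program with no tuning parameters. Suppose that the source networks are well conditioned and share a small dense Gaussian perturbation. With high probability, order $d+1$ frequencies then suffice to recover any fixed change of maximum degree $d$ on up to order $p/(d+1)^2$ sources. Recovery is exact from exact spectra and stable under estimation error. In this setting, for fixed $p$, one further step turns asymptotically Normal spectral estimates into asymptotically Normal estimates of the differential network.

## 1 Introduction

Multichannel recordings are often repeated, for example before and after a treatment. The scientific question is then how the dependence among the channels has changed. For stationary time series, the inverse spectral density encodes the partial coherences (Dahlhaus, 2000), and the difference of two such matrices is the *spectral differential network*.

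The appeal of this object is that the difference can be simple when neither network is. Zhao et al. (2014) and Yuan et al. (2017) estimate a sparse difference of precision matrices directly, and Hellstern et al. (2025) do so in the frequency domain. Hellstern, Kim and Shojaie (2026) add confidence intervals and apply them to electroencephalography (EEG). Their data include follow-up sessions, but they compare only segments of one session, where a sparse difference is more plausible.

Between sessions, sparsity can fail for a reason unrelated to the brain. Each electrode records a linear mixture of sources, and the mixture changes when the cap is refitted. The observed difference is then typically dense even if the sources have not changed at all.

Existing work on unknown mixing uses information that is absent here. Source separation assumes uncorrelated sources (Belouchrani et al., 1997) or independent non-Gaussian innovations (Haufe et al., 2010). Causal representation learning uses several environments that share one mixing (Zhang et al., 2024; Lee et al., 2026). Alignment methods in neuroscience use matched stimuli or labelled trials (Haxby et al., 2011; Rodrigues et al., 2019). Graph matching treats unknown permutations (Fiori et al., 2013; Fan et al., 2023). With no change at all, our problem is simultaneous congruence of matrices, which has algebraic solutions (Ivanyos and Qiao, 2019). We know of no result that identifies a change between two dense networks under two unrelated mixings.

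We show that second-order statistics suffice, because the unchanged part of the network aligns the recordings. Throughout, the mixings are square and noiseless.

Theorem 1 determines, up to $O(\sqrt p)$, how many sources may change. It holds for generic weights and nonsingular patterns of change, and its converse concerns the complete pattern. The limiting fraction is $61.8\%$ with two frequencies and $78.1\%$ with three.

Theorem 2 gives a polynomial-size convex method for well-conditioned networks that share a small dense Gaussian perturbation. For changes of bounded degree it uses a bounded number of frequencies and allows a small constant fraction of the sources to change. It needs no minimum signal strength and no bound on the conditioning of the mixings. Theorem 3 adds Normal inference in the same setting when $p$ is fixed.

Section 2 formulates the problem and Section 3 describes the method. Section 4 states the guarantees and Section 5 discusses their limits. Proofs are in the appendices.

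**Notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values are $s_1\ge s_2\ge\cdots$, and $\|X\|_{(t)}=\sum_{i\le t}s_i(X)$. The conjugate transpose is $X^\dagger$ and the pseudo-inverse is $X^+$. We write $[X_k]_k$ for the vertical stack of $X_1,\dots,X_K$, $I_S$ for the projector onto the coordinates in $S$, and $\Pi^\perp=I-\Pi$. The space of Hermitian $p\times p$ matrices is $\mathcal H$.

## 2 Problem

Let $Z_{1,\cdot}$ and $Z_{2,\cdot}$ be real stationary $p$-dimensional series with inverse spectral densities $\Omega_1(\omega)$ and $\Omega_2(\omega)$. We observe
$$X_{l,t}=A_lZ_{l,t},\qquad l\in\{1,2\},$$
where $A_1$ and $A_2$ are unknown invertible real matrices. The recordings have inverse spectral densities $P_l(\omega)=A_l^{-\top}\Omega_l(\omega)A_l^{-1}$.

Put $\Delta=\Omega_1-\Omega_2$. Our targets are the *alignment* $M^*=A_2A_1^{-1}$, up to sign, and
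$$D^*(\omega)=P_1(\omega)-M^{*\top}P_2(\omega)M^*=A_1^{-\top}\Delta(\omega)A_1^{-1}.\tag{1}$$
This is the differential network that Hellstern et al. (2026) would estimate if both recordings had used the first set of sensors. It equals $\Delta$ when $A_1=I$. Once $\pm M^*$ is known, (1) gives $D^*$ at every frequency.

A *pattern* is a graph $\mathcal G$ on the $p$ sources, with loops allowed. Let $\mathcal H_{\mathcal G}$ be the space of Hermitian matrices supported on it. We assume that $\Delta(\omega)\in\mathcal H_{\mathcal G}$ for an unknown pattern. The *changed sources* $S$ are the nodes that meet an edge or a loop. We write $r=|S|$ and $U=S^c$.

The pattern is *nonsingular* if $\mathcal H_{\mathcal G}$ contains a real matrix of rank $r$. This holds if every changed source has a loop, or if $\mathcal G$ has a perfect matching on $S$. The pattern is *complete* if it has all edges and loops on $S$, and we then write $\mathcal H_S$ for $\mathcal H_{\mathcal G}$.

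## 3 Method

### 3.1 Direct alignment with a nuclear-norm loss

Equation (1) is quadratic in the alignment, but it has a useful linear consequence. Choose frequencies $\omega_0,\dots,\omega_K$ and define
$$W_l=\{\operatorname{Re}P_l(\omega_0)\}^{-1/2},\qquad B_{l,k}=W_l\operatorname{Re}P_l(\omega_k)W_l,\qquad N^*=W_1M^{*\top}W_2^{-1}.$$
If nothing changes, $N^*$ is orthogonal and $N^*B_{2,k}=B_{1,k}N^*$. In general, put
$$\mathcal L(N)=K^{-1/2}\,[NB_{2,k}-B_{1,k}N]_k\in\mathbb R^{Kp\times p}.$$
Then $\mathcal L(N^*)$ has rank at most $r$, and all but $r$ singular values of $N^*$ equal one (Appendix B). We therefore minimize the nuclear norm, the usual surrogate for rank (Recht et al., 2010). Hats denote quantities computed from estimates $\hat P_l$.

> **Algorithm 1.**
>
> 1. Minimize $\|\hat{\mathcal L}(N)\|_F$ subject to $\|N\|_F=1$. Let $N_0$ be an orthogonal polar factor of the minimizer.
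> 2. Let $\tilde N$ minimize $\|\hat{\mathcal L}(N)\|_*$ subject to $\langle N,N_0\rangle=p$.
> 3. Set $\hat N=\tilde N/s_{\lceil p/2\rceil}(\tilde N)$.
> 4. Output $\hat M=\hat W_2\hat N^\top\hat W_1^{-1}$ and $\hat D(\omega)=\hat P_1(\omega)-\hat M^\top\hat P_2(\omega)\hat M$.

The algorithm consists of matrix decompositions and one semidefinite program, all of size polynomial in $p$ and $K$.

### 3.2 De-biasing

Let $n$ be the effective sample size of the spectral estimates, and let $\hat q$ count the singular values of $\hat{\mathcal L}(\hat N)$ above $n^{-1/4}$. Let $\hat\Pi$ and $\hat\Pi'$ project onto the corresponding left and right singular spaces.

Take the direction $\check N$ that minimizes $\|\hat\Pi^\perp\hat{\mathcal L}(N)\hat\Pi'^\perp\|_F/\|N\|_F$, scaled so that $\|\check N\hat\Pi'^\perp\|_F^2=p-\hat q$. Step 4, applied to $\check N$, gives the de-biased estimator $\check D(\omega)$.

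## 4 Theoretical Results

### 4.1 The identifiability threshold

Fix $K$ distinct frequencies in $(0,\pi)$. In this subsection $P_1$, $P_2$, $\Delta$ and the baseline $\Omega=\Omega_2$ denote $K$-tuples of values at those frequencies. Any positive definite values arise from stationary processes, by smooth interpolation.

The differences that a pattern can produce in unknown coordinates form the set
$$\mathcal V_{\mathcal G}=\{W^\top\Delta W:\ \Delta\in\mathcal H_{\mathcal G}^K,\ W\in GL_p(\mathbb R)\}.$$
Its dimension $\delta(\mathcal G)$ is the number of free parameters of the change. For the complete pattern it equals $Kr^2+r(p-r)$. Every alignment explains the data with some change, and we seek the one whose change has the fewest parameters. Let
$$\rho_K=\frac{\sqrt{1+4(K-1)^2}-1}{2(K-1)}.$$

**Theorem 1.** *Let $K\ge2$. The following statements hold for Lebesgue-almost every $(\Omega,\Delta)\in\mathcal H^K\times\mathcal H_{\mathcal G}^K$ and all invertible $A_1,A_2$.*

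*(a) Suppose that $\mathcal G$ is nonsingular and $r\le\rho_K(p-4\sqrt p-10)$. If $M$ is real and invertible, and $P_1-M^\top P_2M\in\mathcal V_{\mathcal G'}$ for some pattern with $\delta(\mathcal G')\le\delta(\mathcal G)$, then $M=\pm M^*$.*

*(b) Suppose that $\mathcal G$ is complete and $r>\rho_Kp$. Then a continuum of alignments $M$ give distinct differences $P_1-M^\top P_2M\in\mathcal V_{\mathcal G}$.*

The proof is in Appendix A. Part (a) covers sparse and dense changes, and it requires no knowledge of $\mathcal G$ or $r$. Part (b) is a parameter count. The content of the theorem is that this count is asymptotically sufficient, even for global uniqueness. With one frequency, the same count gives a continuum of alignments for the complete pattern whenever $r\ge1$.

Nonsingularity cannot simply be dropped.

**Proposition 1.** *Let $p\ge2K+1$ and $\Delta(\omega_k)=e_1w_k^\dagger+w_ke_1^\top$ with $w_k=e_{2k}+\imath e_{2k+1}$, so that the pattern is a star with $2K$ edges. For every positive definite baseline, a continuum of alignments give distinct differences that are all congruent to $\Delta$.*

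Hence, to identify every change of maximum degree $d$, the number of frequencies must grow linearly in $d$.

### 4.2 Exact and stable recovery

For quantitative results we replace genericity by a small random perturbation that is common to both networks.

**Assumption 1.** For $l\in\{1,2\}$,
$$\Omega_l(\omega_0)=\bar\Omega_{l,0},\qquad \Omega_l(\omega_k)=\bar\Omega_{l,k}+\sigma\Xi_k\quad(1\le k\le K).$$
The $\bar\Omega_{l,k}$ are fixed Hermitian matrices with eigenvalues in $[2/\kappa,\kappa/2]$, and $0<\sigma\le1/(4\kappa)$. The $\Xi_k$ are independent real symmetric matrices. Their entries on and above the diagonal are independent centered Gaussians, with variance $2/p$ on the diagonal and $1/p$ off it.

Put $E_k=\operatorname{Re}\Delta(\omega_k)$, and define the *leverage* of the change by
$$\mu=\Big\|\sum_{k=1}^KE_k\Big(\sum_{j=1}^KE_j^2\Big)^{+}E_k\Big\|.$$
The matrix inside the norm is the sum of the diagonal blocks of the projector onto the range of $[E_k]_k$.

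If $\mathcal G$ has maximum degree $d$, not counting loops, then $\mu\le d+1$ for all weights. Indeed, this range lies in $\bigoplus_i\mathcal C_i\otimes e_i$, where $\mathcal C_i=\operatorname{span}\{(E_{k,ij})_{k=1}^K:j\le p\}$ has dimension at most $d+1$. The diagonal blocks of the projector onto that larger space sum to $\operatorname{diag}(\dim\mathcal C_i)$.

We measure estimation error by
$$(1-\varepsilon)P_l(\omega)\preceq\hat P_l(\omega)\preceq(1+\varepsilon)P_l(\omega),\qquad l\in\{1,2\}.\tag{2}$$

**Theorem 2.** *Under Assumption 1, there are constants $c,C>0$, depending only on $\kappa$ and $\sigma$, with the following property. Suppose that*
$$K\ge C(1+\mu),\qquad p\ge16K^2\max(r,1).$$
*On an event of probability at least $1-CKe^{-p}$, for all invertible $A_1,A_2$ and all inputs satisfying (2) at $\omega_0,\dots,\omega_K$ with $\varepsilon\le c/\sqrt K$,*
$$\min_\pm\|A_2^{-1}\hat MA_1\mp I\|_*\le Cp\varepsilon.$$
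*Moreover, at every $\omega$ where (2) holds and $\|\Omega_1(\omega)\|,\|\Omega_2(\omega)\|\le\kappa$,*
$$\|A_1^\top\{\hat D(\omega)-D^*(\omega)\}A_1\|_*\le Cp\varepsilon(1+p\varepsilon).$$

The proof is in Appendix B. Recovery is exact when $\varepsilon=0$. The change need not be small, and its nonzero entries need not be large.

Welch's estimator is equivariant under linear maps, so its error (2) does not depend on the mixings. Suppose that the sources have bounded dependence-adjusted $\psi_\alpha$-norms. Theorem 1 of Hellstern et al. (2026), which restates an earlier result, bounds the entrywise error at each frequency by a multiple of
$$\eta_T=(\log p)^{1+2\alpha}\sqrt{B/T}+1/B$$
with probability $1-O(p^{-2})$. Here $T$ is the series length and $B$ is the window size. When $p\eta_T$ is small, inverting the estimator gives $\varepsilon\lesssim p\eta_T$. A series length polynomial in $p$ therefore suffices.

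### 4.3 Asymptotic Normality

Let $P$ collect $P_1$ and $P_2$ at $\omega_0,\dots,\omega_K$ and at a frequency $\omega$ of interest.

**Theorem 3.** *Fix $p$, the mixings, and source networks in the event of Theorem 2. Suppose that $\sqrt n(\hat P-P)$ has a centered Normal limit. Then, for a linear map $J$,*
$$\sqrt n\{\check D(\omega)-D^*(\omega)\}=J\sqrt n(\hat P-P)+o_{\mathbb P}(1).$$
*The derivative of $\check D(\omega)$ in $\hat P$, with $\hat N$ and $\hat q$ held fixed, estimates $J$ consistently.*

The proof is in Appendix C. Classical conditions for the hypothesis are in Brillinger (1981, Chapter 7). Given a consistent estimate of the limiting covariance of $\hat P$, Wald intervals are valid for each real or imaginary component with positive limiting variance. They include the uncertainty of the alignment.

## 5 Discussion

In the guarantees of Hellstern et al. (2026), dense neighborhoods in the individual networks are an obstacle. Here the dense common network supplies the information that links the recordings.

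The price is sample size. If $T\le p$, any two $p\times T$ data matrices of full rank are related by an invertible linear map. No procedure that is invariant to the mixings can then learn anything. Our sufficient sample size is polynomial in $p$, and we do not claim that it is optimal.

Several questions remain. Algorithm 1 does not reach the threshold of Theorem 1, and we do not know whether any efficient method does. A particular sparse pattern may be identifiable beyond $\rho_Kp$. Theorem 3 is pointwise, and uniform inference with growing $p$ is open. Finally, we do not treat additive sensor noise or more sources than sensors, and we report no numerical experiments.

## References

Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.* 45.

Berinde, R., Gilbert, A., Indyk, P., Karloff, H. and Strauss, M. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton Conference*.

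Bhatia, R. (1997). *Matrix Analysis*. Springer.

Brillinger, D. (1981). *Time Series: Data Analysis and Theory*. Holden-Day.

Connelly, R. (2005). Generic global rigidity. *Discrete Comput. Geom.* 33.

Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. *Metrika* 51.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

Escudero Gutiérrez, F. and Muguruza, G. (2024). All $S_p$ notions of quantum expansion are equivalent. Preprint.

Fan, Z., Mao, C., Wu, Y. and Xu, J. (2023). Spectral graph matching and regularized quadratic relaxations I. *Found. Comput. Math.* 23.

Fiori, M., Sprechmann, P., Vogelstein, J., Musé, P. and Sapiro, G. (2013). Robust multimodal graph matching. *NeurIPS*.

Haagerup, U. and Thorbjørnsen, S. (1999). Random matrices and K-theory for exact $C^*$-algebras. *Doc. Math.* 4.

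Hastings, M. (2007). Random unitaries give quantum expanders. *Phys. Rev. A* 76.

Haufe, S., Tomioka, R., Nolte, G., Müller, K.-R. and Kawanabe, M. (2010). Modeling sparse connectivity between underlying brain sources for EEG/MEG. *IEEE Trans. Biomed. Eng.* 57.

Haxby, J. et al. (2011). A common, high-dimensional model of the representational space in human ventral temporal cortex. *Neuron* 72.

Hellstern, M., Kim, B., Harchaoui, Z. and Shojaie, A. (2025). Spectral differential network analysis for high-dimensional time series. *AISTATS*.

Hellstern, M., Kim, B. and Shojaie, A. (2026). Assumption-lean inference for spectral differential network analysis of high-dimensional time series. arXiv:2609.13609.

Ivanyos, G. and Qiao, Y. (2019). Algorithms based on $*$-algebras, and their applications. *SIAM J. Comput.* 48.

Lee, I., Jin, T. and Aragam, B. (2026). Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796.

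Pisier, G. (2014). Random matrices and subexponential operator spaces. *Israel J. Math.* 203.

Powers, R. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16.

Recht, B., Fazel, M. and Parrilo, P. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.* 52.

Rodrigues, P., Jutten, C. and Congedo, M. (2019). Riemannian Procrustes analysis. *IEEE Trans. Biomed. Eng.* 66.

Schofield, A. (1992). General representations of quivers. *Proc. London Math. Soc.* 65.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Yuan, H., Xi, R., Chen, C. and Deng, M. (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika* 104.

Zhang, K., Xie, S., Ng, I. and Zheng, Y. (2024). Causal representation learning from multiple distributions: a general setting. *ICML*.

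Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika* 101.

# Appendix

## A Proofs of Theorem 1 and Proposition 1

Replacing $M$ by $A_2^{-1}MA_1$, we may take $A_1=A_2=I$. Then $P_1=\Omega+\Delta$ and $P_2=\Omega$.

We view an element of $\mathcal H^K$ as $2K$ real *layers*, its real and imaginary parts. We number them so that layers 1 and 2 are symmetric and layers 3 and 4 are skew, and we write $\Omega_j^\top=\epsilon_j\Omega_j$ for layer $j$. For a real matrix $Y$, put
$$Y\cdot\Omega=(Y^\top\Omega_j+\Omega_jY)_j,$$
and let $\mathfrak g\cdot\Omega$ be the space of all such tuples. The dimension of $\mathcal V_{\mathcal G}$ is the largest rank of its parametrization, so
$$\delta(\mathcal G)=\max_{\Delta\in\mathcal H_{\mathcal G}^K}\dim(\mathfrak g\cdot\Delta+\mathcal H_{\mathcal G}^K).\tag{A.1}$$

A matrix that depends rationally on a parameter has maximal rank almost everywhere. Generic injectivity therefore follows from one example. We build an example from small blocks and then pass from the linearized problem to global uniqueness.

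### A.1 A lemma on rectangular matrices

The next lemma uses the counting method of Schofield (1992).

**Lemma A1.** *Let $1\le\nu\le m$ and $1\le n\le q$. Suppose that*
$$q/n+n/q\le w,\qquad q/n+\nu/m\le w.$$
*For generic $C_j\in\mathbb R^{\nu\times m}$ and $R_j\in\mathbb R^{n\times q}$, the equations $R_jY=VC_j$, $1\le j\le w$, force $Y=0$ and $V=0$.*

*Proof.* Otherwise, on a set of positive measure there is a solution with fixed ranks $(x,y)=(\operatorname{rank}Y,\operatorname{rank}V)\ne(0,0)$. A semialgebraic family of linear subspaces covers a set of positive measure only if its number of parameters is at least their codimension. We use this three times.

The $R_j$ map the range of $Y$ into that of $V$, and the $C_j$ map $\ker Y$ into $\ker V$. Counting pairs of subspaces gives
$$x(q-x)+y(n-y)\ge wx(n-y),\tag{A.2}$$
$$x(m-x)+y(\nu-y)\ge w(m-x)y.\tag{A.3}$$
For fixed $(Y,V)$, the map $(R,C)\mapsto RY-VC$ has rank $nx+my-xy$. Counting the pairs $(Y,V)$ up to scale gives
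$$f(x,y):=x(q+m-x)+y(n+\nu-y)-w(nx+my-xy)\ge1.$$

If $x/q>y/n$, the left side of (A.2) is smaller than $(q^2+n^2)(x/q)(1-y/n)$, which is at most the right side. Hence $y>0$ and $u:=x/y\le q/n$.

Suppose that $u<m/\nu$, and put $v=\max(u,1)$. Then $m-x>v(\nu-y)$. Also $v(w-u)\ge v(w-v)\ge1$, because $1\le v\le q/n$. Thus $(m-x)(w-u)>\nu-y$, which contradicts (A.3). We conclude that
$$1\le m/\nu\le u\le q/n,\qquad\text{and so}\qquad x^2+y^2\le wxy.$$

It follows that $s\mapsto f(sx,sy)$ is convex, and it vanishes at zero. Take $s=\min(m/x,n/y)\ge1$ and $(x',y')=(sx,sy)$. The bounds on $u$ give $x'\le\min(m,q)$ and $y'\le\min(n,\nu)$. Since $(m-x')(n-y')=0$,
$$f(x',y')=(mq+\nu n-wmn)-(m-x')(q-x')-(\nu-y')(n-y')\le0.$$
Convexity gives $f(x,y)\le0$, a contradiction. ∎

### A.2 Two blocks

Put $\lambda=\rho_K/(1-\rho_K)$ and $w=2K-1$. Then $\lambda^2=(2K-3)\lambda+K-1$, which implies
$$\lambda>K-1,\qquad(1+\lambda)+\Big(1-\frac{K-1}\lambda\Big)=w,\qquad(1+\lambda)+\frac1{1+\lambda}\le w.\tag{A.4}$$

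Call an entry *free* if it lies in $S\times S$ in any layer, or in $U\times S$ or $S\times U$ in layer 1. All other entries are *constrained*. A block $a$ of $n_a$ unchanged and $r_a\ge1$ changed sources is *admissible* if $n_a$ is even, $r_a$ is even or equals one, and $\lceil r_a/2\rceil\le\lambda n_a/2$.

**Lemma A2.** *Let $\Omega^a,\Omega^b$ be generic tuples on two admissible blocks. If $\tilde Y^\top\Omega_j^b+\Omega_j^aY$ vanishes on the constrained entries for all $j$, then $Y=0$ and $\tilde Y=0$.*

*Proof.* Let $R_j^a$ consist of the unchanged rows of $\Omega_j^a$. Let $B_j^a$ and $C_j^a$ be its $U\times S$ and $S\times S$ blocks. Split the columns of $Y$ as $[Y_U,Y_S]$, and let $Y_1,Y_2$ be the unchanged and changed rows of $Y_U$. Use the same notation for $b$ and $\tilde Y$. The equations are
$$R_j^aY_U+\epsilon_j(R_j^b\tilde Y_U)^\top=0\quad(j\ge1),\qquad Y_1^\top B_j^a+Y_2^\top C_j^a+R_j^b\tilde Y_S=0\quad(j\ge2),$$
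together with the second family with the two blocks exchanged.

*Step 1: decoupling.* Split the layers into sets $I_a\ni1$ and $I_b\ni2$ of size $K$. Put $(\theta_j^a,\theta_j^b)=(1,t)$ on $I_a$ and $(t,1)$ on $I_b$. Multiply $R_j^a,R_j^b,C_j^a,C_j^b$ by $\theta_j^a,\theta_j^b,\theta_j^bt^{-2},\theta_j^at^{-2}$, respectively. Multiply the unknowns $Y_S,\tilde Y_S$ by $t^{-2}$. After normalizing each equation, the system converges as $t\to0$ to
$$R_j^aY_U=0\quad(j\in I_a),\qquad Y_2^\top C_j^a+R_j^b\tilde Y_S=0\quad(j\ge2),\tag{A.5}$$
and its mirror image. Injectivity of the limit persists for small $t$. By symmetry, it suffices to find one example in which (A.5) is injective.

*Step 2: the first family.* Take $R_j^a=[I,0]$ in one symmetric layer of $I_a$, which forces $Y_1=0$. In the other $K-1$ layers take $R_j^a=[0,B_j^a]$, with $B_j^a$ selecting rows of $Y_2$. This confines $Y_2$ to its first
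$$\nu=\max\{r_a-(K-1)n_a,0\}$$
rows. If $\nu>0$, both $\nu$ and $r_a$ are even, and $\nu/r_a\le1-(K-1)/\lambda$.

*Step 3: the second family.* The matrix $R_j^b$ and the first $\nu$ rows of $C_j^a$ are unrestricted, except that their leading square blocks have symmetry $\epsilon_j$. Give each, with separate parameters, the form
$$\begin{pmatrix}0&F_j&F_j'&0\\ \epsilon_jF_j^\top&0&0&F_j''\end{pmatrix},$$
dividing the remaining columns as evenly as possible. Up to a column permutation this is a direct sum. Each summand, taken alone, ranges over all tuples of its size.

A summand of $R^b$ has a ratio of columns to rows in $[1,1+\lambda]$. If $\nu=0$, we need only that its $w$ layers have no common kernel, which holds generically because $1+\lambda\le w$. If $\nu>0$, the equations split into four systems of the form in Lemma A1, and (A.4) verifies its hypotheses. All four are injective for generic parameters. ∎

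### A.3 The linearized problem

For $\Delta\in\mathcal H_S^K$, consider the linear map
$$\Phi(Y,Z,H)=Y\cdot\Omega+Z\cdot\Delta+H,$$
where $Y\in\mathbb R^{p\times p}$, $Z$ is real and supported on $S\times U$, and $H\in\mathcal H_S^K$. Its range is $\mathcal E=\mathfrak g\cdot\Omega+\mathfrak g\cdot\Delta+\mathcal H_S^K$.

**Lemma A3.** *Under the hypotheses of Theorem 1(a), generic $(\Omega,\Delta)\in\mathcal H^K\times\mathcal H_{\mathcal G}^K$ have two properties.*

*(i) The map $\Phi$ is injective.*

*(ii) If $M\Lambda_4=\Lambda_4N$ for every $\Lambda\in\mathcal E^\perp$, then $M$ and $N$ are the same multiple of $I$.*

*Proof.* Where (i) holds, the projector onto $\mathcal E^\perp$ is rational in $(\Omega,\Delta)$, and (ii) is a maximal-rank condition. So one example suffices.

By nonsingularity, we may let layer 1 of $\Delta$ have rank $r$ and set the other layers to zero. Then $Z\cdot\Delta+H$ parametrizes bijectively the tuples supported on the free entries.

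*Blocks.* Split $S$ into at most $\sqrt p+1$ parts of even size at most $\sqrt p+2$, and one singleton if $r$ is odd. Give a part of size $r_a$ exactly $n_a=2\lceil r_a/(2\lambda)\rceil$ unchanged sources. These blocks are admissible. Their sizes $p_a$ are at most $2\sqrt p+4$, and they use at most $r/\lambda+2\sqrt p+4$ unchanged sources.

The hypothesis on $r$ is equivalent to $p-r\ge r/\lambda+4\sqrt p+10$. The remaining unchanged sources therefore form a block $0$ of size at least $2\sqrt p+6$.

Take $\Omega$ block diagonal with generic blocks, except in layer 4. There, set block $(0,0)$ to zero, block $(a,0)$ to $[I_{p_a},0]$, and block $(0,a)$ to its negative transpose.

*Proof of (i).* Suppose that $Y\cdot\Omega$ vanishes on the constrained entries. Write $Y^{ab}$ for the blocks of $Y$.

Layers 1 and 2 of block $(0,0)$ force $Y^{00}=0$. An example is $\Omega_1^0=I$ with $\Omega_2^0$ diagonal with distinct entries.

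In layers 1 to 3, block $(a,0)$ reads $(Y^{0a})^\top\Omega_j^0+\Omega_j^aY^{a0}=0$, with only the unchanged rows imposed in layer 1. This forces $Y^{0a}=0$ and $Y^{a0}=0$. For an example, let $\Omega_2^0=I$, let $\Omega_1^a$ project onto the unchanged coordinates, and let $\Omega_3^a$ be skew with linearly independent changed columns. Set the other three matrices to zero.

For distinct $a,b\ge1$, block $(a,b)$ now reduces to the system of Lemma A2, so $Y^{ab}=0$. Finally, layer 4 of block $(a,0)$ gives $(Y^{aa})^\top[I_{p_a},0]=0$. Hence $Y=0$.

*Proof of (ii).* Let $z$ be either of the last two coordinate vectors of block 0, so that $\Omega_4z=0$. Suppose that an element $\Phi(Y,Z,H)$ of $\mathcal E$ vanishes outside layer 4. The argument above used only layers 1 to 3 to obtain $Y^{00}=0$ and $Y^{a0}=0$. Thus $Yz=0$, and layer 4 of the element annihilates $z$.

Taking orthogonal complements, every matrix $xz^\top-zx^\top$ is the fourth layer of some $\Lambda\in\mathcal E^\perp$. So $M$ preserves the plane spanned by $x$ and $z$. Using both choices of $z$, almost every $x$ is an eigenvector of $M$, and $M$ is scalar. The matrices $xz^\top-zx^\top$ have no common kernel, so $N=M$. ∎

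### A.4 Conclusion

*Proof of Theorem 1(a).* We compare tangent spaces, as in generic global rigidity (Connelly, 2005). There are finitely many patterns, so fix $\mathcal G'$. Consider the semialgebraic set of $(\Omega,\Delta)$ for which
$$\Omega+\Delta-M^\top\Omega M=W^\top\Delta'W=:D\tag{A.6}$$
has a solution with $M,W$ invertible, $M\ne\pm I$ and $\Delta'\in\mathcal H_{\mathcal G'}^K$.

Suppose that this set has positive measure. By semialgebraic selection and cell decomposition, a solution can be chosen as a $C^1$ function on an open subset (van den Dries, 1998, Chapters 6 and 7). Pick a point of that subset at which Lemma A3 holds and the maximum in (A.1) is attained. Define
$$\mathcal F'=\mathfrak g\cdot(M^\top\Omega M)+\mathfrak g\cdot D+W^\top\mathcal H_{\mathcal G'}^KW,\qquad\text{so that}\qquad\dim\mathcal F'\le p^2+\delta(\mathcal G').$$
Differentiating (A.6) in $\Delta$ and in $\Omega$ shows that
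$$\mathcal H_{\mathcal G}^K\subseteq\mathcal F',\qquad H-M^\top HM\in\mathcal F'\quad\text{for all }H\in\mathcal H^K.\tag{A.7}$$

Since $M^\top(\mathfrak g\cdot\Omega)M=\mathfrak g\cdot(M^\top\Omega M)$, (A.7) gives $\mathfrak g\cdot\Omega\subseteq\mathcal F'$. By (A.6), also $\mathfrak g\cdot(\Omega+\Delta)\subseteq\mathcal F'$. Hence $\mathcal F'$ contains
$$\mathcal F=\mathfrak g\cdot\Omega+\mathfrak g\cdot\Delta+\mathcal H_{\mathcal G}^K.$$
Lemma A3(i) gives $\dim\mathcal F=p^2+\delta(\mathcal G)$, so $\mathcal F'=\mathcal F\subseteq\mathcal E$.

Now (A.7) implies $M\Lambda M^\top=\Lambda$ for every $\Lambda\in\mathcal E^\perp$. Lemma A3(ii), with $N=M^{-\top}$, gives $M=\pm I$, a contradiction. ∎

*Proof of Theorem 1(b).* The tuples whose layers have a common kernel of codimension exactly $r$ form a manifold $\mathcal D\subseteq\mathcal V_{\mathcal G}$ of dimension $Kr^2+r(p-r)$. Consider $\psi(M,D)=M^\top\Omega M+D$ on $GL_p(\mathbb R)\times\mathcal D$.

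At every point, the range of its differential is congruent to a space of the form $\mathcal E$. For generic $(\Omega,\Delta)$, the dimension of $\mathcal E$ is maximal, so $\psi$ has constant rank near $(I,\Delta)$. Its fiber through that point is locally a manifold of dimension at least
$$p^2+Kr^2+r(p-r)-Kp^2=pr-(K-1)(p^2-r^2)>0.$$
On the fiber, $M$ determines $D$. Conversely, $M\mapsto M^\top\Omega M$ is generically an immersion at $I$, by the example used for block $(0,0)$. So distinct nearby points of the fiber have distinct $D$. ∎

*Proof of Proposition 1.* For $M=I+xe_1^\top$, the difference at $\omega_k$ is $e_1\tilde w_k^\dagger+\tilde w_ke_1^\top$, where
$$\tilde w_k=w_k-\Omega(\omega_k)x-\tfrac12\{x^\top\Omega(\omega_k)x\}e_1.$$
For small real $x$, the vectors $e_1,\operatorname{Re}\tilde w_k,\operatorname{Im}\tilde w_k$ are linearly independent, so the difference is congruent to $\Delta$. It is a locally injective function of $x$ because $\operatorname{Re}\Omega(\omega_k)$ is invertible. ∎

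## B Proof of Theorem 2

Constants $c,C$ depend only on $\kappa$ and $\sigma$. Replacing $\hat P_l$ by $A_l^\top\hat P_lA_l$ conjugates the $\hat B_{l,k}$ by one orthogonal matrix for each $l$, and it turns $\hat M$ into $A_2^{-1}\hat MA_1$. We may therefore take $A_1=A_2=I$.

We use two facts from Davidson and Szarek (2001). First, $\mathbb P(\|\Xi_k\|>2+u)\le2e^{-pu^2/4}$. Second, the smallest singular value of an $a\times b$ standard Gaussian matrix with $a\le b$ has mean at least $\sqrt b-\sqrt a$.

Put $\Theta_{l,k}=\operatorname{Re}\Omega_l(\omega_k)$ and $t=\lfloor p/(8K)\rfloor\ge2K\max(r,1)$. Outside an event of probability $2Ke^{-p}$, every $\Theta_{l,k}$ has eigenvalues in $[1/\kappa,\kappa]$. We discard that event, and the exceptional events of Lemmas B1 and B2.

For $N=W_1XW_2^{-1}$, block $k$ of $\mathcal L(N)$ is $K^{-1/2}W_1F_k(X)W_2$, where
$$F_k(X)=X\Theta_{2,k}-\Theta_{1,k}\Theta_{1,0}^{-1}X\Theta_{2,0}.$$
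The truth corresponds to $X=I$, and
$$F_k(I)=\Theta_{1,k}\Theta_{1,0}^{-1}E_0-E_k,\qquad N^{*\top}N^*=(I+W_2E_0W_2)^{-1}.\tag{B.1}$$
Thus $F_k(I)I_U=0$, and $L^*=\mathcal L(N^*)$ has rank at most $r$. The singular values of $N^*$ lie in $[1/\kappa,\kappa]$, and all but $r$ equal one.

The argument is a matrix analogue of $\ell_1$ decoding on expanders (Berinde et al., 2008). A spectral gap controls errors of high rank, and an expansion bound controls errors of low rank.

### B.1 Spectral gap and expansion

The first lemma is a quantum expander estimate (Hastings, 2007). Its moment method comes from Haagerup and Thorbjørnsen (1999) and Pisier (2014).

**Lemma B1.** *If $K\ge C$, then with probability at least $1-Ce^{-p}$, for $l\in\{1,2\}$, all traceless $X$ and all $Y$,*
$$K^{-1}\sum_k\|X\Theta_{2,k}-\Theta_{l,k}Y\|_F^2\ge\tfrac12\sigma^2\|X\|_F^2.$$

*Proof.* Let $C_k$ be fixed symmetric matrices of norm at most $b$. All mixed moments of the entries of the $\Xi_k$ are nonnegative, so
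$$\mathbb E\operatorname{tr}\Big(\sum_kC_k\otimes\Xi_k\Big)^{2p}\le pb^{2p}\,\mathbb E\operatorname{tr}\Big(\sum_k\Xi_k\Big)^{2p}\le(Cb\sqrt K)^{2p}.$$
For unit vectors $x,y$, the variable $x^\top\sum_kC_k\Xi_ky$ is Gaussian with variance at most $2Kb^2/p$. A union bound over two $1/4$-nets therefore gives $\mathbb E\|\sum_kC_k\Xi_k\|^{2p}\le(Cb\sqrt K)^{2p}$ as well.

Define linear operators, with Frobenius norms, by
$$\mathcal A_k(X,Y)=X\operatorname{Re}\bar\Omega_{2,k}-(\operatorname{Re}\bar\Omega_{l,k})Y,\qquad\mathcal X_k(X,Y)=X\Xi_k-\Xi_kY.$$
Each of the four blocks of $\sum_k\mathcal A_k^\top\mathcal X_k$ has one of the two forms just bounded. Hence its operator norm has $L_{2p}$ norm at most $C\sqrt K$.

The same bound holds for $\sum_k(\mathcal X_k^\top\mathcal X_k-\mathbb E\mathcal X_k^\top\mathcal X_k)$. By Jensen's inequality, we may replace the expectation by an independent copy. A rotation of the two Gaussian families turns the result into $\sum_k(\mathcal X_k'^\top\mathcal X_k+\mathcal X_k^\top\mathcal X_k')$. Now condition on the copy, and note that $\max_k\|\Xi_k'\|$ has bounded $L_{2p}$ norm because $K\le p$.

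Finally, $\mathbb E\,\Xi_kX\Xi_k=\{(\operatorname{tr}X)I+X^\top\}/p$. For traceless $X$ this gives $\mathbb E\|\mathcal X_k(X,Y)\|_F^2\ge\|X\|_F^2+\|Y\|_F^2$. Expand $\|(\mathcal A_k+\sigma\mathcal X_k)(X,Y)\|_F^2$, drop the first square, and apply Markov's inequality. The average in the lemma is then at least $(\sigma^2-CK^{-1/2})(\|X\|_F^2+\|Y\|_F^2)$. ∎

**Lemma B2.** *If $K\ge C$, then outside a further event of probability $e^{-p}$, for all matrices $X$ and vectors $y$,*
$$\|[X\Theta_{2,k}I_U]_k\|_*\ge cK\|X\|_{(t)},\tag{B.2}$$
$$K^{-1}\sum_k\|I_U\Theta_{2,k}y\|^2\ge c\|y\|^2.\tag{B.3}$$

*Proof.* For an orthonormal frame $V\in\mathbb R^{p\times j}$ with $j\le t$, put $\Gamma(V)=[V^\top\Theta_{2,k}I_U]_k$. Restrict it to the vectors supported on $U$ and orthogonal to $V$, a space of dimension at least $p/2$. The restriction is a fixed matrix plus $\sigma/\sqrt p$ times a standard Gaussian matrix with $Kj\le p/8$ rows.

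By symmetry and convexity, the fixed matrix cannot lower the expected nuclear norm, which is therefore at least $\sigma Kj/3$. This norm is $\sigma\sqrt{Kj/p}$-Lipschitz in the Gaussian entries, so
$$\mathbb P\{\|\Gamma(V)\|_*\le\sigma Kj/6\}\le e^{-Kjp/72}.$$
Also $\|\Gamma(V)-\Gamma(V')\|_*\le\kappa Kj\|V-V'\|$, and the frames have a $\sigma/(12\kappa)$-net of size at most $C^{pj}$. For $K\ge C$, a union bound gives $\|\Gamma(V)\|_*\ge\sigma Kj/12$ for all $j\le t$ and all $V$. The case $j=1$ and the Cauchy–Schwarz inequality give (B.3).

The matrix $\Gamma(V)$ has $Kj$ rows and $\|\Gamma(V)\|_F^2\le\kappa^2Kj$. By the same inequality, at least $cKj$ of its singular values exceed $\sigma/24$.

Let $V$ hold the top $j$ right singular vectors of $X$, so that $X^\top X\succeq s_j(X)^2VV^\top$. Then $[X\Theta_{2,k}I_U]_k$ has at least $cKj$ singular values of size at least $\sigma s_j(X)/24$, for every $j\le t$. Integrating the number of singular values above each level proves (B.2). ∎

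The next lemma converts the gap into a nuclear-norm inequality. Results of this kind are known (Escudero Gutiérrez and Muguruza, 2024), and we include a proof. Write $[X,B]=XB-BX$.

**Lemma B3.** *On the event of Lemma B1, every real $X$ satisfies*
$$\min_{z\in\mathbb R}\|X-zI\|_*\le CK^{-1}\sum_k\|[X,B_{2,k}]\|_*.$$

*Proof.* Conjugation by $W_2$ preserves traces. So Lemma B1 with $l=2$ gives $K^{-1}\sum_k\|[X,B_{2,k}]\|_F^2\ge c\|X\|_F^2$ for traceless $X$, real or complex.

The matrices $O_k=(B_{2,k}-\imath I)(B_{2,k}+\imath I)^{-1}$ are unitary, and
$$[X,O_k]=2\imath(B_{2,k}+\imath I)^{-1}[X,B_{2,k}](B_{2,k}+\imath I)^{-1}.$$
Thus the two commutators have comparable Frobenius norms and comparable nuclear norms.

We use two classical inequalities. For $A,B\succeq0$, we have $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ (Powers and Størmer, 1970). For all $A,B$, we have $\||A|-|B|\|_*^2\le2\|A+B\|_*\|A-B\|_*$ (Bhatia, 1997, Section X.2).

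Let $X$ be Hermitian. Subtract a median eigenvalue, so that its positive and negative parts $X_\pm$ have rank at most $p/2$. The traceless part of $X_\pm^{1/2}$ then has squared Frobenius norm at least $\|X_\pm\|_*/2$. Using the gap, the two inequalities and $X_\pm=(|X|\pm X)/2$, we obtain
$$c\|X_\pm\|_*\le\frac1K\sum_k\|X_\pm-O_kX_\pm O_k^\dagger\|_*\le C\Big(\|X\|_*\cdot\frac1K\sum_k\|[X,O_k]\|_*\Big)^{1/2}.$$
Adding the two signs proves the Hermitian case. For real $X$, apply it to the symmetric part and to $\imath$ times the skew part, and then take real parts. ∎

### B.2 A null space inequality

Let $\Pi$ and $\Pi'$ project onto the column and row spaces of $L^*$.

**Lemma B4.** *Let $K\ge C(1+\mu)$. Suppose that $\|N_0\|\le1$ and $|\langle N^*,N_0\rangle|\ge p/(2\kappa)$. If $\langle H,N_0\rangle=0$, then*
$$\|\Pi^\perp\mathcal L(H)\Pi'^\perp\|_*-\|\Pi\mathcal L(H)\|_*\ge c\|H\|_*.$$

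*Proof.* Write $H=W_1XW_2^{-1}$ and $a=K^{-1/2}\|[F_k(X)I_U]_k\|_*$.

*Step 1: $a$ controls $X$.* The matrix $W_2^{-1}[W_2XW_2^{-1},B_{2,k}]W_2^{-1}$ equals
$$F_k(X)I_U+F_k(X)I_S+(\Theta_{1,k}\Theta_{1,0}^{-1}-\Theta_{2,k}\Theta_{2,0}^{-1})X\Theta_{2,0}.$$
The factor in parentheses has rank at most $2r\le t$. The last two terms therefore have nuclear norm at most $C\|X\|_{(t)}$. Concavity of $A\mapsto\operatorname{tr}A^{1/2}$ gives $K^{-1}\sum_k\|F_k(X)I_U\|_*\le a$. By Lemma B3, some $z$ satisfies $\|X-zI\|_*\le C(a+\|X\|_{(t)})$.

The hypotheses on $N_0$ give $|z|p\le C\|X-zI\|_*$. Hence
$$\|X\|_*\le C(a+\|X\|_{(t)}).$$
On the other hand, $K^{-1/2}[\Theta_{1,k}]_k$ has operator norm at most $\kappa$. So (B.2) and the triangle inequality give
$$c\sqrt K\|X\|_{(t)}\le a+C\|X\|_*.$$
For $K\ge C$, the two bounds combine to
$$\|H\|_*+\sqrt K\|H\|_{(t)}\le Ca.\tag{B.4}$$

*Step 2: the column space of $L^*$.* By duality, $\|\Pi\mathcal L(H)\|_*=\langle V,\mathcal L(H)\rangle$ for some $V=[V_k]_k$ with $V=\Pi V$ and $\|V\|\le1$. By (B.1), there are matrices $J_1,J_2$ with
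$$W_1^{-1}V_k=E_kJ_1+K^{-1/2}\Theta_{1,k}J_2.$$
Since $I_UE_k=0$ and $I_U\Theta_{1,k}=I_U\Theta_{2,k}$, (B.3) gives $\|J_2\|\le C$. Therefore $\|[E_kJ_1]_k\|\le C$, and the definition of $\mu$ yields $\|\sum_kE_kJ_1J_1^\top E_k\|\le C\mu$. It follows that
$$\Big\|\sum_kV_kV_k^\top\Big\|\le C(1+\mu),\qquad\Big\|\sum_kV_k^\top V_k\Big\|\le1.$$

The matrix $K^{-1/2}\sum_k(V_kB_{2,k}-B_{1,k}V_k)$ thus has norm at most $C\sqrt{1+\mu}$ and rank at most $2Kr\le t$. Its inner product with $H$ is $\langle V,\mathcal L(H)\rangle$. By (B.4),
$$\|\Pi\mathcal L(H)\|_*\le C\sqrt{1+\mu}\,\|H\|_{(t)}\le Ca\sqrt{(1+\mu)/K}.$$

*Step 3: conclusion.* Since $L^*W_2^{-1}I_U=0$, we have $\|\mathcal L(H)\Pi'^\perp\|_*\ge ca$. The left side in the lemma is therefore at least $ca-2\|\Pi\mathcal L(H)\|_*\ge ca/2$. Apply (B.4). ∎

### B.3 Conclusion

Condition (2) gives $\|\hat W_l-W_l\|+\|\hat B_{l,k}-B_{l,k}\|\le C\varepsilon$.

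*Step 1 of the algorithm.* By Lemma B1 with $l=1$, $\mathcal L$ is bounded below on a hyperplane. Its second smallest singular value is thus at least $c$. Also $\|L^*\|_F\le C\sqrt r$.

Let $N_1$ be the minimizer in Step 1, rescaled to have Frobenius norm $\|N^*\|_F$. Then $\|\mathcal L(N_1)\|_F\le C(\sqrt r+\varepsilon\sqrt p)$. Both $N_1$ and $N^*$ are therefore close to the bottom singular direction of $\mathcal L$. For a suitable sign of $N_1$,
$$\|N_1-N^*\|_F\le C(\sqrt r+\varepsilon\sqrt p).$$
The opposite sign only changes the sign of $\hat M$. Since $r/p\le K^{-2}$ and $\varepsilon$ are small,
$$\langle N^*,N_0\rangle\ge\|N_1\|_*-\|N_1-N^*\|_*\ge\|N^*\|_*-2\sqrt p\,\|N_1-N^*\|_F\ge p/(2\kappa).$$

*Step 2 of the algorithm.* Some multiple $zN^*$ with $1/\kappa\le z\le2\kappa$ is feasible. Put $H=\tilde N-zN^*$. The nuclear norm of a block matrix is at least the sum of those of its diagonal blocks, so Lemma B4 gives
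$$\|\mathcal L(\tilde N)\|_*\ge\|zL^*\|_*+c\|H\|_*.$$
The estimation errors satisfy
$$\|(\hat{\mathcal L}-\mathcal L)(zN^*)\|_*\le Cp\varepsilon,\qquad\|(\hat{\mathcal L}-\mathcal L)(H)\|_*\le C\sqrt K\varepsilon\|H\|_*.$$
Optimality of $\tilde N$ and $\varepsilon\le c/\sqrt K$ now give $\|H\|_*\le Cp\varepsilon$.

*Steps 3 and 4.* All but $r$ singular values of $zN^*$ equal $z$. By Weyl's inequalities,
$$|s_{\lceil p/2\rceil}(\tilde N)-z|\le s_{\lceil p/4\rceil}(H)\le4\|H\|_*/p\le C\varepsilon.$$
Thus $\|\hat N-N^*\|_*\le Cp\varepsilon$, and so $\|\hat M-I\|_*\le Cp\varepsilon$. Expanding $\hat M^\top\hat P_2(\omega)\hat M$ around $\hat M=I$ gives the bound on $\hat D(\omega)$. ∎

## C Proof of Theorem 3

The de-biasing step is also equivariant, so we again take $A_1=A_2=I$. By Theorem 2, $\hat N=N^*+O_{\mathbb P}(n^{-1/2})$ up to an irrelevant sign. Hence $\hat q=q:=\operatorname{rank}L^*$ with probability tending to one.

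With $q$ fixed, write $\check D(\omega)=\Psi(\hat P,\hat N)$. By Lemma B4, the kernel of $N\mapsto\Pi^\perp\mathcal L(N)\Pi'^\perp$ is exactly the line through $N^*$. Every singular subspace used in Section 3.2 is therefore separated by a gap, and $\Psi$ is smooth near $(P,N^*)$.

We claim that $N^{*\top}N^*-I$ vanishes on $\ker L^*$. If $L^*v=0$, the rows in $U$ of (B.1) give $I_U\Theta_{2,k}\Theta_{1,0}^{-1}E_0W_2v=0$ for all $k$. By (B.3), $E_0W_2v=0$, and the claim follows from (B.1).

Now take $\hat P=P$ and $\hat N=N^*+O(\eta)$. The projectors have error $O(\eta)$, so
$$\hat\Pi^\perp L^*\hat\Pi'^\perp=O(\eta^2),\qquad\hat\Pi'^\perp(N^{*\top}N^*-I)\hat\Pi'^\perp=O(\eta^2).$$
The first bound shows that the direction of $\check N$ has error $O(\eta^2)$, and the second shows the same for its scale. Thus $\Psi(P,N^*)=D^*(\omega)$, and the derivative of $\Psi$ in its second argument vanishes there.

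Taylor's theorem gives the expansion with $J=\partial_1\Psi(P,N^*)$. Continuity of $\partial_1\Psi$ gives the consistency of its plug-in estimate. ∎
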